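# Rough volatility and the value of drift information: a phase transition at H = 1/4

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G35, 60G22, 60G30, 91G10.

*Key words and phrases.* Partial information, nonlinear filtering, rough volatility, equivalence of measures, particle representation, rates spread.

**Abstract.** A log-optimal investor sees only the stock price and borrows at a higher rate than she saves. The drift is an increasing function of a hidden elliptic diffusion $X$ with smooth bounded coefficients. The log-volatility is $X$ plus an independent Riemann–Liouville process of Hurst index $H$.

Suppose that the loading of $X$ on the price noise is constant and that its other diffusion coefficient is strictly monotone. We prove that prices determine the drift exactly when $H\ge 1/4$. When $H<1/4$, the filter has a density and information about the drift has positive value. Here the signal lies outside the Cameron–Martin space of the noise, and we construct an exact Bayes formula and a particle representation. If the loading is zero and the other coefficient has a positive derivative decaying at most exponentially, the mean square filtering error and the value of information vanish like $(1/4-H)^{1/2}$, with explicit constants.

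The underlying theorem is general. If adding an independent Brownian motion to a continuous Gaussian noise gives an equivalent law, then so does adding any independent Itô process with bounded coefficients, started at zero.

## 1 Introduction

The drift of a stock is usually regarded as hidden, while its volatility can be read from the quadratic variation of the price. Xiong and Yang [19] studied a model which links the two: the volatility is a function of the drift and of an independent factor $\rho$. They expressed the log-optimal strategy under a saving/borrowing spread through the filter of the drift. This raises a basic question. If the volatility is observed and depends on the drift, how much of the drift is still hidden?

Crisan, Kouritzin and Xiong [10] treated signal dependent observation noise for diffusions, where the filter lives on level sets of the observed volatility. Empirical log-volatility, however, resembles a fractional process with Hurst index near $0.1$ (cf. [12], [2]). Nonlinear filtering in fractional noise has been developed for signals entering through the Cameron–Martin space of the noise (cf. Coutin and Decreusefond [9], Cass, Crisan and Iannucci [6]). A diffusion added to such a noise is not in that space. Given the signal path, the law of the observation is then singular to that of the noise, and the Kallianpur–Striebel likelihood does not exist.

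For Gaussian signals much is known. A fractional Brownian motion plus an independent Brownian motion is equivalent in law to the former exactly when $H<1/4$. See Baudoin and Nualart [1] and van Zanten [18], following Cheridito [7], and see Cai, Chigansky and Kleptsyna [5] for densities and the Riemann–Liouville case. For Itô signals, Chong, Delerue and Li [8] estimate the quadratic variation when $1/4<H<1/2$. For the impossibility of doing so below $1/4$, they refer to the Gaussian case.

The *aim* of this article is to solve the nonlinear filtering problem below $1/4$ and to describe the transition at $1/4$.

Let the stock price satisfy
$$dS_t=\mu_tS_t\,dt+\sigma_tS_t\,dW^1_t,\qquad \mu_t=f(X_t),\qquad \sigma_t=\exp(X_t+\rho_t),\tag{1.1}$$
$$dX_t=b_1(X_t)\,dW^1_t+b_2(X_t)\,dW^2_t+c(X_t)\,dt,\qquad X_0=x_0,\tag{1.2}$$
on $[0,T]$, where $W^1,W^2$ are independent Brownian motions. We assume that $b_1,b_2,c,f'$ are bounded together with all their derivatives, that $\inf b_2>0$, and that $f'>0$. The process $\rho$ is continuous, starts at zero and is independent of $(W^1,W^2)$. Our main example is the Riemann–Liouville process
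$$\rho_t=\frac{\varepsilon}{\Gamma(H+\frac12)}\int_0^t(t-s)^{H-1/2}\,dB_s,\qquad \varepsilon>0,\quad 0<H<1,\tag{1.3}$$
with $B$ a Brownian motion.

Let $\mathcal G_t$ and $\mathcal F_t$ be the completed filtrations of $S$ and of $(W^1,W^2,\rho)$. Put
$$Y=X+\rho,\qquad \vartheta=f(X)e^{-Y},\qquad \nu_t=\int_0^t\frac{dS_s}{\sigma_sS_s}=W^1_t+\int_0^t\vartheta_s\,ds .$$
Since $\sigma$ is observed, $\mathcal G_t$ is generated by $(Y_s,\nu_s)_{s\le t}$. Write $m_t=\mathbb E(\mu_t|\mathcal G_t)$.

The saving and borrowing rates $r_t<R_t$ are deterministic and continuous. An investor with a proportion $\xi_t$ of her wealth $V_t$ in the stock borrows $(\xi_t-1)^+V_t$, so
$$dV_t/V_t=\big(r_t+\xi_t(\mu_t-r_t)-(R_t-r_t)(\xi_t-1)^+\big)dt+\xi_t\sigma_t\,dW^1_t.\tag{1.4}$$

**Definition 1.1.** A strategy $\xi$ is *admissible* for a filtration if it is progressively measurable and $\mathbb E\int_0^T\xi_t^2\sigma_t^2dt<\infty$. The *value of information* $\mathcal V$ is the maximum of $\mathbb E\log V_T$ over $\mathcal F$-admissible strategies minus its maximum over $\mathcal G$-admissible ones.

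For the noise (1.3), with $b_1$ constant and $b_2$ strictly monotone, we prove that $\mathcal V>0$ if and only if $H<1/4$. If $b_1=0$ and $b_2'(x)\ge C^{-1}e^{-C|x|}$, we prove that, as $H\uparrow1/4$,
$$\mathcal V\sim\varepsilon^2\sqrt{\frac\pi2\Big(\frac14-H\Big)}\ \int_0^T\mathbb E\left[\frac{f'(X_t)^2}{b_2'(X_t)\,\bar\sigma_t^{2}}\,1_{\{\mu_t-\bar\sigma_t^2\notin[r_t,R_t]\}}\right]dt,\tag{1.5}$$
where $\bar\sigma$ is the volatility at $H=1/4$.

The main idea is to borrow a piece of the noise in order to complete the signal to a Brownian motion. What remains of the noise is conditionally Gaussian and has an ordinary likelihood. Completing a martingale in this way is a known device for convex comparisons (cf. [11]). Here it produces a reference measure for the filter.

This paper is organized as follows. Section 2 treats Itô signals in Gaussian noise, and includes a version of Girsanov's theorem for adapted martingale shifts. Section 3 gives the filter. Section 4 computes its error near $H=1/4$. Section 5 returns to the investor.

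We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $2\le p<\infty$. Bounded functions of time act on $L^2[0,t]$ by multiplication.

## 2 Itô signals in Gaussian noise

In this section $\rho$ is a centered continuous Gaussian process with $\rho_0=0$, and $t>0$ is fixed. An *Itô signal* is a process
$$X=M+\int_0^\cdot c_s\,ds,\qquad d\langle M\rangle_s=a_s\,ds,$$
where $M$ is a continuous martingale starting at zero and $a,c$ are bounded and progressively measurable. We call it independent of $\rho$ if its underlying filtration is.

**Definition 2.1.** Let $W$ be a Brownian motion independent of $\rho$. The noise is *opaque on* $[0,t]$ if $\rho+W$ and $\rho$ have equivalent laws there. It is *transparent at* $t$ if, for every $\delta\in(0,t)$, the increments of $\rho+W$ and of $\rho+\sqrt2\,W$ on $[t-\delta,t]$ have singular laws.

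**Theorem 2.2.** *Let $X$ be an Itô signal independent of $\rho$.*

*i) If $\rho$ is opaque on $[0,t]$, then $X+\rho$ and $\rho$ have equivalent laws on $[0,t]$.*

*ii) If $\rho$ is transparent at $t$ and $a$ is continuous, then $a_t$ is a.s. a measurable function of $(X_s+\rho_s)_{s\le t}$.*

We use the Feldman–Hájek theorem (cf. [4]) in the following form. Two Gaussian laws are equivalent if the relative entropies of their finite-dimensional marginals are bounded, and are singular otherwise. On $\mathbb R^{\mathbb N}$, the law $N(\kappa,\Sigma)$ is equivalent to $N(0,I)$ exactly when $\kappa\in\ell^2$, $\Sigma-I$ is Hilbert–Schmidt and $\Sigma$ is invertible. Its density $\Phi$ is then the a.s. limit of the finite-dimensional densities, and
$$\log\Phi(z;\kappa,\Sigma)=-\tfrac12:\!\langle z,(\Sigma^{-1}-I)z\rangle\!:+\langle\Sigma^{-1}\kappa,z-\tfrac12\kappa\rangle-\tfrac12\operatorname{tr}(\Sigma^{-1}-I+\log\Sigma).\tag{2.1}$$
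The colons denote centering under $N(0,I)$.

Let $\mathcal H$ be the Cameron–Martin space of $\rho$ on $[0,t]$. By the same theorem, $\rho$ is opaque exactly when $K\varphi=\int_0^\cdot\varphi(s)ds$ defines a bounded operator $K:L^2[0,t]\to\mathcal H$ with $KK^*$ Hilbert–Schmidt.

Assume this. Identify $\mathcal H$ with $\ell^2$ through an orthonormal basis $(h_i)$ such that $KK^*h_i=\lambda_i^2h_i$. Thus $\sum\lambda_i^4<\infty$. Put $e_i=K^*h_i/\lambda_i$, with $e_i=0$ if $\lambda_i=0$. Since $K$ is injective, the nonzero $e_i$ form an orthonormal basis of $L^2[0,t]$.

For a bounded operator $G:L^2[0,t]\to\ell^2$, let $G\,dX$ denote the sequence $(\int_0^tG^*h_i\,dX)_i$. We have $\rho=\sum\chi_ih_i$ with $\chi\sim N(0,I)$. Expanding $1_{[0,s]}$ in the $e_i$ gives, in $L^2(\Omega)$,
$$X_s+\rho_s=\sum_iZ_ih_i(s),\qquad Z=\chi+K\,dX.\tag{2.2}$$

Fix a constant $A\ge2$ with $a\le A/2$. Write $K=K_0+K_1$, where the finite rank operator $K_0$ contains the singular values larger than $1/A$. Define
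$$\kappa=K_0\,dM+Kc,\qquad \Sigma=I-K_1(A-a)K_1^*.\tag{2.3}$$
Then $\kappa\in\ell^2$, $(1-1/A)I\le\Sigma\le I$, and $\Sigma-I$ is Hilbert–Schmidt.

Let $Q$ be a probability under which the signal, a Brownian motion $W'$ and a sequence $\zeta\sim N(0,I)$ are independent. Put
$$M'=\int_0^\cdot\sqrt{A-a_s}\,dW'_s,\qquad \beta=\frac{M+M'}{\sqrt A},\qquad Z=\zeta+\sqrt A\,K_1\,d\beta,\qquad \Phi=\Phi(\zeta;\kappa,\Sigma).\tag{2.4}$$
In coordinates, $Z_i=\zeta_i+l_i\beta_i$, where $\beta_i=\int e_i\,d\beta$ and $l_i=\sqrt A\,\lambda_i1_{\{\lambda_i\le1/A\}}$.

**Lemma 2.3.** *Under $Q$, the $Z_i$ are independent with laws $N(0,1+l_i^2)$. Under the equivalent probability $\Phi\cdot Q$, the signal and $Z$ have the same joint law as in (2.2).*

*Proof:* By Lévy's theorem, $\beta$ is a $Q$-Brownian motion. It is independent of $\zeta$, which gives the first assertion.

Under $\Phi\cdot Q$ the law of the signal is unchanged. Given the signal, $\zeta$ has law $N(\kappa,\Sigma)$ and is independent of $W'$. Hence
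$$Z-K\,dX=(\zeta-\kappa)+K_1\,dM'$$
is conditionally centered Gaussian, with covariance $\Sigma+K_1(A-a)K_1^*=I$. $\square$

The next lemma does not assume opacity.

**Lemma 2.4.** *Let $\chi$ be a centered Gaussian vector in $\mathbb R^n$ with covariance at most $I$, independent of the signal. Let $K:L^2[0,t]\to\mathbb R^n$ be bounded, let $Z=\chi+K\,dX$, and let $D$ be a symmetric matrix. Then*
$$\mathcal T(D):=\langle Z,DZ\rangle-\mathbb E\langle\chi,D\chi\rangle=\operatorname{tr}(DKaK^*)+\mathcal N+\mathcal R,$$
*where $\mathcal N$ is centered and independent of the signal, and*
$$\mathbb E\mathcal N^2\le2\|D\|_{HS}^2,\qquad\|\mathcal N\|_p\le C_p\|D\|_{HS},\qquad\|\mathcal R\|_p\le C_p(1+\|K\|)\|DK\|_{HS}.$$
*The constants depend only on $p$ and on upper bounds for $t,a,|c|$.*

*Proof:* Take $\mathcal N=\langle\chi,D\chi\rangle-\mathbb E\langle\chi,D\chi\rangle$. Its bounds are the usual ones for Gaussian quadratic forms. For Hilbert space valued predictable $\phi$, the Burkholder and Minkowski inequalities give
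$$\Big\|\int\phi\,dX\Big\|_p\le C_p\Big(\int\|\phi_s\|_p^2\,ds\Big)^{1/2}.\tag{2.5}$$
If $d(s,u)$ is the kernel of $K^*DK$, Itô's formula gives
$$\mathcal R=2\langle\chi,DK\,dX\rangle+2\int_0^t\int_0^sd(s,u)\,dX_u\,dX_s.$$
For the first term, condition on the signal and apply (2.5). For the second, apply (2.5) twice. $\square$

*Proof of Theorem 2.2:* i) Since $\sum l_i^4<\infty$, Lemma 2.3 shows that the law of $Z$ in (2.2) is equivalent to $N(0,I)$. The map $z\mapsto\sum z_ih_i$ is an isomorphism, modulo null sets, between $N(0,I)$ and the law of $\rho$. The assertion follows. We also see that $Z$ and $(X_s+\rho_s)_{s\le t}$ generate the same completed $\sigma$-field.

ii) Fix $\delta$, and let $E$ be a finite-dimensional subspace of $C^1[t-\delta,t]$. Choose a basis $(\varphi_i)$ which is orthogonal in $L^2$ and orthonormal for the form $\|\varphi\|^2+\mathbb E(\int\varphi\,d\rho)^2$. Put $d_i=\|\varphi_i\|^2\le1$ and $\Theta(E)=\sum d_i^2$.

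The integrals of the $\varphi_i$ against $\rho+W$ and against $\rho+\sqrt2W$ have covariances $I$ and $I+\operatorname{diag}(d_i)$. The relative entropy of these laws is comparable to $\Theta(E)$. Thus transparency means that $\sup_E\Theta(E)=\infty$ for every $\delta$.

Apply Lemma 2.4 to $Z_i=\int\varphi_i\,d(X+\rho)$ and $D=\Theta^{-1}\operatorname{diag}(d_i)$. Here $\|K\|\le1$ and $\|D\|_{HS}=\Theta^{-1/2}$, so
$$\Big\|\mathcal T(D)-\int_{t-\delta}^ta_sw(s)\,ds\Big\|_2\le C\Theta^{-1/2},\qquad w=\Theta^{-1}\sum d_i\varphi_i^2 .$$
The function $w$ is a probability density. Let $\delta\to0$ and choose $E$ so that $\Theta\to\infty$. Then $\mathcal T(D)\to a_t$ in $L^2$. $\square$

We now specialize to (1.3). The threshold in the next lemma is that of [1], [18], [5]. We give a proof because we need its local form and the kernel (2.6).

**Lemma 2.5.** *The noise (1.3) is opaque on every $[0,t]$ if $H<1/4$. It is transparent at every $t>0$ if $H\ge1/4$.*

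*Proof:* Let $H<1/4$ and $\alpha=\frac12-H$, and let $\mathcal I^\alpha$ denote fractional integration. The space $\mathcal H$ consists of the functions $\varepsilon\mathcal I^{1-\alpha}g$, with norm $\|g\|$. So $K$ may be identified with $\varepsilon^{-1}\mathcal I^\alpha$, and $K^*K$ has kernel
$$k(s,u)=\frac1{\varepsilon^2\Gamma(\alpha)^2}\int_{s\vee u}^t(x-s)^{\alpha-1}(x-u)^{\alpha-1}dx\le\frac{\gamma_H}{\varepsilon^2}|s-u|^{-2H},\tag{2.6}$$
where $\gamma_H=\Gamma(2H)\cos(\pi H)/\pi$. The right side is the value obtained by integrating to $\infty$. It is square integrable, so $\rho$ is opaque.

Let $H\ge1/4$. By the Mandelbrot–Van Ness representation, $\rho$ plus an independent process is a multiple of fractional Brownian motion. Hence, for $\varphi$ in the span $E_n$ of the first $n$ Dirichlet sine functions of $[t-\delta,t]$,
$$\mathbb E\Big(\int\varphi\,d\rho\Big)^2\le C\int|\hat\varphi(x)|^2|x|^{1-2H}dx\le C\big(\|\varphi\|^2+\|\varphi\|^{3/2}\|\varphi'\|^{1/2}\big)\le C\sqrt n\,\|\varphi\|^2.$$
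By the min–max principle, the $i$-th largest of the numbers $d_1,\dots,d_n$ for $E_n$ is at least $1/(C\sqrt i)$. Therefore $\Theta(E_n)\ge C^{-1}\log n$. $\square$

In the terminology of Shamov [17], Theorem 2.2 i) says that Itô signals are randomized shifts of an opaque noise. For (1.3), absolute continuity persists when the coefficients of the signal react to the noise. This is a version of Girsanov's theorem for martingale shifts. It is not needed in the later sections.

**Theorem 2.6.** *Let $(B,W)$ be a two-dimensional Brownian motion in some filtration, and let $b,c$ be bounded and progressively measurable in it. Let $\rho$ be given by (1.3) with $H<1/4$, and let $X=\int b\,dW+\int c\,ds$. Then the law of $X+\rho$ on $[0,t]$ is absolutely continuous with respect to that of $\rho$. The relative entropy is bounded in terms of $t,H,\varepsilon$ and the bounds on $b,c$.*

*Proof:* Put $K=\varepsilon^{-1}\mathcal I^\alpha$ and $Z(\varphi)=\int\varphi\,dB+\int K^*\varphi\,dX$. Then $Z(1_{[0,s]})=K(X+\rho)(s)$, $K\rho=B$, and $K$ is injective. So it suffices to bound the entropy of $Z$ relative to white noise.

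Fix $A\ge2$ with $b^2\le A$. This time split $K=K_0+K_1$ by cutting the convolution kernel near zero, so that $K_0$ has a bounded kernel and $\|K_1\|\le1/A$. Both operators are causal. The operators $K_0$ and $K_1K_1^*$ are Hilbert–Schmidt.

We discretize with step $h=t/n$. Compose each operator with the delay by $h$ and compress it to step functions. This gives strictly lower triangular matrices, denoted by the same letters, and increases no Schatten norm. Approximate $b,c$ in $L^2$ by predictable step processes with the same bounds. With $\chi,w$ the normalized increments of $B,W$, put
$$Z^n=\chi+K_1bw+\kappa,\qquad \kappa=K_0bw+\sqrt h\,Kc .$$
Regarded as a step function, $Z^n$ satisfies $\langle Z^n,\varphi\rangle\to Z(\varphi)$ in $L^2$ for every $\varphi$. By lower semicontinuity, it suffices to bound the entropy of $Z^n$ relative to $N(0,I)$ uniformly in $n$.

We may realize $(b_i,c_i)$ as functions of $(w_j,Z^n_j)_{j<i}$ and of an independent randomization. By convexity of entropy we may fix the latter. Put
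$$b'=\sqrt{A-b^2},\qquad\Sigma=I-K_1(b')^2K_1^*,\qquad\zeta=z-K_1(bw+b'w').$$
Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $\phi=\phi_I$. Consider the functions of $(w,w',z)$
$$p_1=\phi(w)\phi(w')\phi_\Sigma(\zeta-\kappa),\qquad p_0=\phi(w)\phi(w')\phi(\zeta).$$
For fixed $(w,z)$, the quantities $b,\kappa,\Sigma$ are fixed. Integrating $p_1$ over $w'$ therefore gives $\phi(w)\phi(z-K_1bw-\kappa)$, which is the density of $(w,Z^n)$.

Under $p_0$, a triangular change of variables shows that $(w,w',\zeta)$ is standard Gaussian. As $b$ is predictable, so is $((bw+b'w')/\sqrt A,\zeta)$. Thus $z$ has law $\gamma'=N(0,I+AK_1K_1^*)$ under $p_0$.

Let $\Sigma=GG^*$ be the Cholesky factorization. The $i$-th column of $\Sigma$, and hence that of $G$, depends only on $(b_j)_{j<i}$. Put $\eta=G^{-1}(\zeta-\kappa)$. Another triangular change of variables shows that $(w,w',\eta)$ is standard Gaussian under $p_1$. Consequently
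$$\begin{aligned}\operatorname{Ent}(p_1|p_0)&=\frac12\sum_j\mathbb E\Big[\Big(\kappa_j+\sum_{i<j}G_{ji}\eta_i\Big)^2+G_{jj}^2-1-\log G_{jj}^2\Big]\\&\le\mathbb E\|\kappa\|^2+\mathbb E\operatorname{tr}(\Sigma-I-\log\Sigma)\le\mathbb E\|\kappa\|^2+A^2\|K_1K_1^*\|_{HS}^2\le C.\end{aligned}$$
The first inequality uses that $G_{ji}$ is known before $\eta_i$.

So the law $\mathsf P_n$ of $Z^n$ satisfies $\operatorname{Ent}(\mathsf P_n|\gamma')\le C$. With $\gamma=N(0,I)$, the entropy inequality gives
$$\operatorname{Ent}(\mathsf P_n|\gamma)\le2\operatorname{Ent}(\mathsf P_n|\gamma')+\log\int\frac{d\gamma'}{d\gamma}\,d\gamma'\le2C-\tfrac12\log\det\big(I-(AK_1K_1^*)^2\big).$$
This is bounded uniformly in $n$. $\square$

## 3 Filtering setup and particle representation

We return to (1.1)–(1.2) and fix $t\in(0,T]$. Let $U_t$ be the conditional law of $X_t$ given $\mathcal G_t$. We first record what prices reveal.

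**Theorem 3.1.** *The variable $b_1(X_t)$ is $\mathcal G_t$-measurable. If $\rho$ is a centered Gaussian process transparent at $t$, so is $b_2(X_t)$.*

*Proof:* Take uniform partitions of $[0,u]$, $u\le t$. Given $\rho$, the sum $\sum\Delta\rho\,\Delta W^1$ is centered with variance at most $u\max|\Delta\rho|^2$, which tends to zero. Since $\nu-W^1$ has finite variation, it follows that $\sum\Delta Y\Delta\nu\to\int_0^ub_1(X_s)ds$ in probability. Differentiate from the left at $t$.

In the transparent case, Theorem 2.2 ii) shows that $(b_1^2+b_2^2)(X_t)$ is also $\mathcal G_t$-measurable, and $b_2>0$. $\square$

Now let $b_1$ be constant and $\rho$ opaque on $[0,t]$. From here on $a=b_2^2$. Put $W=W^2-\int b_1\vartheta/b_2(X)\,ds$, so that
$$dX=b_1\,d\nu+b_2(X)\,dW+c(X)\,ds .$$
Apply Girsanov's theorem with $\rho$ placed in the initial $\sigma$-field. We obtain an equivalent probability $P^\circ$ under which $(\nu,W)$ is a Brownian motion independent of $\rho$, the law of $\rho$ is unchanged, and
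$$\frac{dP}{dP^\circ}=\Lambda=\exp\left(\int_0^t\vartheta\,d\nu-\int_0^t\frac{b_1\vartheta}{b_2(X)}\,dW-\frac12\int_0^t\vartheta^2\Big(1+\frac{b_1^2}{a(X)}\Big)ds\right).\tag{3.1}$$
To justify the change of measure, stop when $|X|+|\rho|$ reaches $n$ and note that $X$ does not explode under either dynamics. We regard $\Lambda$ as a measurable function of $(\nu,W,\rho)$.

Under $P^\circ$, the process $X-x_0-b_1\nu$ is an Itô signal independent of $\rho$. Apply (2.3)–(2.4) to it, with $(\nu,W,W',\zeta)$ independent under $Q$. On that space define
$$Y=x_0+b_1\nu+\sum_iZ_ih_i,\qquad \rho=Y-X.$$
By Lemma 2.3, the probability $\Phi\cdot Q$ reproduces $P^\circ$. Hence
$$P=\Lambda\Phi\cdot Q\tag{3.2}$$
reproduces our model on $[0,t]$, and $\mathcal G_t$ is generated by $(\nu,Z)$.

Put $d\beta'=\sqrt{1-a(X)/A}\,dW-\sqrt{a(X)/A}\,dW'$. Under $Q$, the process $(\nu,\beta,\beta')$ is a Brownian motion independent of $\zeta$, and
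$$dX=b_1\,d\nu+\frac{a(X)}{\sqrt A}\,d\beta+\tilde b(X)\,d\beta'+c(X)\,ds,\qquad\tilde b=b_2\sqrt{1-a/A}.\tag{3.3}$$
This equation has a unique strong solution. Thus $X,W,\zeta,\rho$ and $\Lambda\Phi$ are all measurable functions of $(\nu,Z,\beta,\beta')$.

We can now give a weighted particle representation in the spirit of Kurtz and Xiong [14]. Given the observation $(\nu,Z)$, generate independent particles $j=1,2,\dots$ as follows.

1. Draw independent coordinates $\beta_i^j\sim N\big(l_iZ_i/(1+l_i^2),\,1/(1+l_i^2)\big)$ and put $\beta^j=\sum_i\beta^j_i\int_0^\cdot e_i$.
2. Draw an independent Brownian motion $\beta'^j$, and let $X^j$ solve (3.3) with these inputs.
3. Let $w^j$ be the value of $\Lambda\Phi$ at $(\nu,Z,\beta^j,\beta'^j)$, as given by (2.1), (2.3) and (3.1).

**Theorem 3.2.** *Suppose that $b_1$ is constant and that $\rho$ is a centered Gaussian process opaque on $[0,t]$. For bounded measurable $\varphi$, almost surely,*
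$$\langle U_t,\varphi\rangle=\frac{\mathbb E_Q(\varphi(X_t)\Lambda\Phi\,|\,\nu,Z)}{\mathbb E_Q(\Lambda\Phi\,|\,\nu,Z)}=\lim_{n\to\infty}\frac{\sum_{j\le n}w^j\varphi(X^j_t)}{\sum_{j\le n}w^j}.\tag{3.4}$$
*Moreover, $U_t$ almost surely has a Lebesgue density.*

*Proof:* The first equality is Bayes' rule for (3.2). Its denominator is a.s. positive and finite. Since $Z_i=\zeta_i+l_i\beta_i$, steps 1 and 2 sample the $Q$-conditional law of $(\beta,\beta')$ given $(\nu,Z)$. The conditional law of large numbers gives the second equality.

Replace $\beta'_s$ by $\beta'_s+\theta\int_0^sy_u\,du$ in (3.3). The solution has a version which is smooth in $\theta$ (cf. [13]). Its derivative is
$$\dot X_s=\int_0^s\mathcal E_{u,s}\,\tilde b(X_u)\,y_u\,du,\tag{3.5}$$
where $\mathcal E_{u,s}>0$ is the stochastic exponential solving the linearized equation on $[u,s]$.

Take $y=1$, and condition on $\nu,\beta,\zeta$ and on the Brownian bridge of $\beta'$. Then $X_t$ is a function, with positive derivative, of the Gaussian variable $\beta'_t$. So its $Q$-conditional law has a density. This property survives averaging down to $\mathcal G_t$ and passing to the equivalent measure $P$. $\square$

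**Remark 3.3.** i) Formula (3.4) is exact for each $t$. It is not recursive, since $K$ depends on $t$.

ii) These results also apply to ordinary fractional Brownian motion. It is opaque for $H<1/4$ by [18], and transparent for $H\ge1/4$ by the proof of Lemma 2.5.

iii) Let $b_1=0$, let $b_2$ be strictly monotone, and take (1.3) with $H<1/4$. The process $(\mathbb E\rho_s^2)^{1/2}\chi$, with a single standard normal $\chi$, has the same one-dimensional laws as $\rho$. It has finite variation, so it is transparent. One noise gives a filter with a density and the other gives a point mass. Thus the filter is not determined by the one-dimensional laws of $\rho$. These laws are all that enters the equation proposed in [19, Theorem 2.1], which we do not use.

## 4 The filtering error near H = 1/4

In this section $\rho$ is given by (1.3), with $\varepsilon$ and $B$ fixed and $H\uparrow1/4$. We assume that
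$$b_1=0,\qquad b_2'(x)\ge C^{-1}e^{-C|x|}\quad\text{for some }C.\tag{4.1}$$
An example is $b_2=2+\tanh$. Put
$$\tau=\varepsilon^2\sqrt{2\pi(1-4H)},\qquad q=a'b_2,\qquad v=\frac{(f')^2\,b_2}{a'}=\frac{(f')^2}{2b_2'}.$$

**Theorem 4.1.** *Assume (4.1). For each $p<\infty$ and all $H<1/4$ close enough to $1/4$,*
$$\sup_{t\le T}\|\mu_t-m_t\|_p\le C_p\sqrt\tau.\tag{4.2}$$
*For each $t\in(0,T]$, as $H\uparrow1/4$,*
$$\tau^{-1}\operatorname{Var}(\mu_t|\mathcal G_t)\longrightarrow v(X_t)\quad\text{in }L^1.\tag{4.3}$$

The upper bound uses exponential smoothing with a state dependent gain, as in Picard [16] and Nelson and Foster [15]. The lower bound follows the idea of Bobrovsky and Zakai [3]. It requires a likelihood, which (3.2) supplies.

**Lemma 4.2.** *The following hold uniformly in $t\le T$ and $1/5\le H<1/4$.*

*i) $0\le k(s,u)\le C|s-u|^{-1/2}$ and $\|K\|\le C$.*

*ii) For each $\delta>0$, the number of singular values of $K$ above $\delta$ is bounded.*

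*iii) The function $j(s)=\frac{\tau^2}2\int_0^tk(s,u)^2du$ satisfies*
$$-C\tau^2\big(1+|\log s|+|\log(t-s)|\big)\le j(s)-1\le C\tau^2 .$$

*In particular, for bounded $g$,*
$$\|KgK^*\|_{HS}^2=\iint g(s)g(u)k(s,u)^2\,ds\,du\le2\tau^{-2}(1+C\tau^2)\|g\|^2.\tag{4.4}$$

*Proof:* Part i) follows from (2.6). The operators $\mathcal I^\alpha$ on $L^2[0,T]$ are compact and are norm continuous in $\alpha\in[1/4,3/10]$. Compression to $[0,t]$ does not increase singular values. This gives ii).

Put $\eta=1-4H$. Then $\tau^2/2=\pi\varepsilon^4\eta$ and $2\pi\gamma_H^2=1+O(\eta)$. By (2.6), $j(s)\le2\pi\gamma_H^2T^\eta$, which is the upper bound in iii).

Let $d=\frac12\min(s,t-s)$. For $|s-u|\le d$, the two sides of (2.6) differ by at most $Cd^{-2H}$. Integration over this range gives $j(s)\ge2\pi\gamma_H^2d^\eta-C\eta$. Now use $d^\eta\ge1-\eta|\log d|$.

Finally, (4.4) follows from $2g(s)g(u)\le g(s)^2+g(u)^2$. $\square$

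*Proof of Theorem 4.1:* The symbols $O_*$ and $o_*$ denote estimates valid in every $L^p(\Omega)$. Since $X$ has bounded coefficients, $\exp(C\sup_s|X_s|)$ has all moments. By (4.1), so do the suprema of $1/a'(X_s)$, $1/q(X_s)$ and $v(X_s)$. We write $\Delta=\mu_t-m_t$.

*Step 1: Estimating $a(X_t)$.* The sequence $Z=\chi+K\,dX$ of (2.2) is $\mathcal G_t$-measurable. Since $KK^*$ is Hilbert–Schmidt, Lemma 2.4 extends to symmetric Hilbert–Schmidt $D$ by truncation and passage to the limit in $L^p$. For a fixed $\omega>0$ put
$$g(s)=\frac\omega\tau e^{-\omega(t-s)/\tau},\qquad D=\frac{\tau^2}2KgK^*,\qquad\hat a^\omega=e^{-\omega t/\tau}a(x_0)+\mathcal T(D).$$
By (4.4), $\|D\|_{HS}^2\le(1+C\tau^2)\omega\tau/4$. Also $\|D\|=O(\tau)$. Splitting the singular values of $K$ at $\delta$ and using Lemma 4.2 ii), we get
$$\|DK\|_{HS}\le\delta\|D\|_{HS}+C_\delta\|D\|.$$
As $\delta$ is arbitrary, $\mathcal R=o_*(\sqrt\tau)$. Next,
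$$\operatorname{tr}(DKa(X)K^*)=\frac{\tau^2}2\iint g(s)k(s,u)^2a(X_u)\,du\,ds=\int_0^tg(s)a(X_s)\,ds+O_*(\tau^{3/2}).$$
Indeed, replacing $a(X_u)$ by $a(X_s)$ costs $O_*(\tau^2)$, by Lemma 4.2 i) and $\|X_u-X_s\|_p\le C_p|u-s|^{1/2}$. Replacing $j$ by $1$ then costs $O(\tau^2\|g\|)$, by Lemma 4.2 iii).

Itô's formula for $e^{-\omega(t-s)/\tau}a(X_s)$ now gives, uniformly in $t\le T$,
$$\hat a^\omega-a(X_t)=\mathcal N-\int_0^te^{-\omega(t-s)/\tau}q(X_s)\,dW^2_s+o_*(\sqrt\tau)=O_*(\sqrt\tau).\tag{4.5}$$
Here $\mathcal N$ is centered and independent of $W^2$, and $\mathbb E\mathcal N^2\le(1+C\tau^2)\omega\tau/2$.

*Step 2: The upper bound.* Let $\hat X^\omega$ minimize $|a(x)-\hat a^\omega|$ over $|x|\le1/\tau$. Consider the event
$$|X_t|+1\le1/\tau,\qquad|\hat a^\omega-a(X_t)|<\min_{|x-X_t|\le1}a'(x).$$
Its complement has probability $O(\tau^n)$ for every $n$. On the event, $a(\hat X^\omega)=\hat a^\omega$ and $|\hat X^\omega-X_t|\le1$. There, Taylor's formula for $f\circ a^{-1}$ has remainder at most $Ce^{C|X_t|}|\hat a^\omega-a(X_t)|^2$. Hence, uniformly in $t$,
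$$f(\hat X^\omega)-\mu_t=\frac{f'}{a'}(X_t)\big(\hat a^\omega-a(X_t)\big)+o_*(\sqrt\tau).\tag{4.6}$$
Since $\|\Delta\|_p\le2\|f(\hat X^1)-\mu_t\|_p$, this proves (4.2). It also shows that $\hat X^1\to X_t$ in probability.

Now fix $t>0$ and put $t_0=t-\sqrt\tau$. Let $\phi\ge0$ be continuous and of at most exponential growth. We claim that
$$\limsup\tau^{-1}\mathbb E\big[\phi(X_t)(\hat a^\omega-a(X_t))^2\big]\le\mathbb E\Big[\phi(X_t)\Big(\frac\omega2+\frac{q(X_t)^2}{2\omega}\Big)\Big].\tag{4.7}$$
By (4.5) we may replace $\phi(X_t)$ by $\phi(X_{t_0})$ and start the stochastic integral at $t_0$. The claim then follows from the independence of $\mathcal N$ and Itô's isometry.

Take a finite continuous partition of unity $(\phi_i)$ on $\mathbb R$ and constants $\omega_i>0$. Estimate $\mu_t$ by $\sum_i\phi_i(\hat X^1)f(\hat X^{\omega_i})$. By convexity, (4.6) and (4.7),
$$\limsup\tau^{-1}\mathbb E\Delta^2\le\mathbb E\sum_i\Big[\phi_i\Big(\frac{f'}{a'}\Big)^2\Big(\frac{\omega_i}2+\frac{q^2}{2\omega_i}\Big)\Big](X_t).$$
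On a large compact set, refine the partition and choose $\omega_i$ close to the values of $q$ on the support of $\phi_i$. Use $\omega_i=1$ outside that set. Since $(f'/a')^2q=v$, we obtain
$$\limsup\tau^{-1}\mathbb E\Delta^2\le\mathbb Ev(X_t).\tag{4.8}$$

*Step 3: Integration by parts.* Fix a large $A$ and work on the space (3.2). Since $b_1=0$, the measure $P$ has the following description:

- $(\beta,\beta')$ is a Brownian motion, and it determines $X$;
- given $(\beta,\beta')$, the sequence $\zeta$ has law $N(\kappa,\Sigma)$;
- $W^1=\nu-\int\vartheta\,ds$ is a Brownian motion independent of $(\beta,\beta',\zeta)$.

Put
$$\psi(s)=\frac v{f'}(X_{t_0})\,e^{-q(X_{t_0})(t-s)/\tau},\qquad y_s=\frac{\psi'(s)}{\tilde b(X_{t_0})}1_{[t_0,t]}(s).$$
Let $\mathsf T_\theta$ shift $\beta'$ by $\theta\int_0^\cdot y$ and leave $(\nu,\beta,\zeta)$ fixed. It leaves $y$ and all $\mathcal G_t$-measurable variables unchanged. A dot or $\partial_\theta$ will denote the derivative along $\mathsf T_\theta$ at $\theta=0$.

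We have $\mathcal E_{u,s}\tilde b(X_u)/\tilde b(X_{t_0})=1+o_*(1)$, uniformly in $t_0\le u\le s\le t$. Since $\psi'>0$, (3.5) gives
$$\dot X_s=(1+\epsilon_s)(\psi(s)-\psi(t_0))\quad(t_0\le s\le t),\qquad\sup_s|\epsilon_s|=o_*(1).\tag{4.9}$$
Also $\psi(t_0)=o_*(1)$. Hence
$$\dot\mu_t=v(X_t)+o_*(1).\tag{4.10}$$

The quantities $\kappa$ and $\Sigma-I$ are smooth in $\theta$, in $\ell^2$ and in the Hilbert–Schmidt norm respectively. By (2.1), given $(\beta,\beta')$, the variable $\log\Phi$ is a smooth function of $\theta$ with values in $L^2(Q)$. The same holds for $\log\Lambda$ given $(\beta,\beta',\zeta)$. By Sobolev embedding in $\theta$, both have $C^1$ versions. Define
$$\mathcal S=\int y\,d\beta'-\partial_\theta\log\Phi-\partial_\theta\log\Lambda .$$
Step 4 shows that $\mathcal S\in L^2(P)$. We claim that
$$\mathbb E(\Delta\,\mathcal S\,|\,\mathcal G_t)=\mathbb E(\dot\mu_t\,|\,\mathcal G_t).\tag{4.11}$$

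Let $F$ be bounded and $\mathcal G_t$-measurable, and put
$$L_\theta=\exp\Big(-\theta\int y\,d\beta'-\frac{\theta^2}2\|y\|^2\Big),\qquad\Psi_\theta=L_\theta\cdot(F\Delta\Lambda\Phi)\circ\mathsf T_\theta .$$
By the Cameron–Martin formula, applied given the past at $t_0$, the mean $\mathbb E_Q\Psi_\theta$ does not depend on $\theta$. The derivative $\Psi'_0=F(\dot\mu_t-\Delta\mathcal S)\Lambda\Phi$ is $Q$-integrable. The group property gives $\Psi'_\theta=L_\theta\cdot\Psi_0'\circ\mathsf T_\theta$. So $\mathbb E_Q|\Psi'_\theta|$ and $\mathbb E_Q\Psi'_\theta$ do not depend on $\theta$ either. By Fubini's theorem, $\mathbb E_Q\Psi_0'=\mathbb E_Q(\Psi_1-\Psi_0)=0$. This is (4.11).

*Step 4: The size of $\mathcal S$.* Under $P$, the second term of $\mathcal S$ is centered given $(\beta,\beta')$, and the third is centered given $(\beta,\beta',\zeta)$. So the three terms are orthogonal.

For the first term, $\tilde b^2\ge(1-C/A)b_2^2$ and $(v/f')^2q/b_2^2=v$. Hence
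$$\limsup\tau\,\mathbb E\|y\|^2\le\tfrac12(1+C/A)\,\mathbb Ev(X_t).\tag{4.12}$$
Here and below, $C$ does not depend on $A$.

The third term is, up to sign, $\int f'(X)\dot Xe^{-Y}dW^1$. It is bounded in $L^2$ as $\tau\to0$.

The second term is a Gaussian score. Its conditional variance is
$$\langle\dot\kappa,\Sigma^{-1}\dot\kappa\rangle+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2,\qquad\dot\Sigma=K_1\big(a'(X)\dot X\big)K_1^* .$$
By (4.4), the second summand is at most
$$(1-1/A)^{-2}(1+C\tau^2)\,\tau^{-2}\int_{t_0}^ta'(X_s)^2\dot X_s^2\,ds .$$
By (4.9) and the identity $(a')^2(v/f')^2/q=v$, its expectation multiplied by $\tau$ has upper limit at most $\frac12(1+C/A)\mathbb Ev(X_t)$.

For the first summand, (2.3) gives $\dot\kappa=K_0\,d\dot X+K_1(c'(X)\dot X)$, where
$$d\dot X=\tilde b(X)y\,ds+\dot X\big(A^{-1/2}a'(X)\,d\beta+\tilde b'(X)\,d\beta'+c'(X)\,ds\big).$$
For fixed $A$, Lemma 4.2 bounds $\|K_0\|_{HS}$. Therefore $\dot\kappa-K_0(\tilde b(X)y)$ is bounded in $L^2$. Since $y$ is supported on an interval of length $\sqrt\tau$, Lemma 4.2 i) and Schur's test give
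$$\|K_0(\tilde b(X)y)\|^2\le\|K(\tilde b(X)y)\|^2\le C\tau^{1/4}\|y\|^2 .$$
By (4.12), $\tau\mathbb E\|\dot\kappa\|^2\to0$. Altogether,
$$\limsup\tau\,\mathbb E\mathcal S^2\le(1+C/A)\,\mathbb Ev(X_t).\tag{4.13}$$

*Step 5: Conclusion.* By (4.8), (4.10), (4.11) and (4.13),
$$\limsup\tau^{-1}\mathbb E(\Delta-\tau\mathcal S)^2=\limsup\big(\tau^{-1}\mathbb E\Delta^2-2\mathbb E\dot\mu_t+\tau\mathbb E\mathcal S^2\big)\le C/A .$$
By (4.11) again,
$$\tau^{-1}\operatorname{Var}(\mu_t|\mathcal G_t)-\mathbb E(\dot\mu_t|\mathcal G_t)=\tau^{-1}\mathbb E\big(\Delta(\Delta-\tau\mathcal S)\,|\,\mathcal G_t\big).$$
By Cauchy–Schwarz, the $L^1$ norm of the right side has upper limit at most $C/\sqrt A$.

Moreover $\mathbb E(\dot\mu_t|\mathcal G_t)-v(X_t)\to0$ in $L^1$. To see this, use (4.10), approximate $v$ by bounded continuous functions, and recall that $\hat X^1\to X_t$ in probability. Thus
$$\limsup\mathbb E\big|\tau^{-1}\operatorname{Var}(\mu_t|\mathcal G_t)-v(X_t)\big|\le C/\sqrt A .$$
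The left side does not depend on $A$. Letting $A\to\infty$ proves (4.3). $\square$

## 5 Optimal strategy and the value of information under logarithmic utility

Let $\rho$ be given by (1.3), so that $\sigma_t$ and $\sigma_t^{-1}$ have all moments. Put
$$J_t(m)=\max_{\xi\in\mathbb R}\Big\{r_t+\xi(m-r_t)-(R_t-r_t)(\xi-1)^+-\tfrac12\sigma_t^2\xi^2\Big\}.$$
The maximizer is the rule of Xiong and Yang [19, Theorem 3.2]:
$$\xi_t^*(m)=\begin{cases}(m-r_t)/\sigma_t^2&\text{if }m-\sigma_t^2<r_t,\\1&\text{if }r_t\le m-\sigma_t^2\le R_t,\\(m-R_t)/\sigma_t^2&\text{if }m-\sigma_t^2>R_t.\end{cases}$$
Apply Itô's formula to $\log V$ in (1.4) and condition on the available information. The optimal strategies are then $\xi_t^*(m_t)$ under partial information and $\xi^*_t(\mu_t)$ under full information. Both are admissible. Therefore
$$\mathcal V=\mathbb E\int_0^T\big(J_t(\mu_t)-J_t(m_t)\big)dt .$$
We have $J_t'=\xi_t^*$ and, except at two points, $J_t''(m)=\sigma_t^{-2}1_{\{m-\sigma_t^2\notin[r_t,R_t]\}}$. Expand $J_t$ at $m_t$. The linear term has mean zero, so with $\Delta_t=\mu_t-m_t$,
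$$\mathcal V=\int_0^T\mathbb E(\Delta_t^2\,\Xi_t)\,dt,\qquad\Xi_t=\int_0^1(1-\theta)J_t''(m_t+\theta\Delta_t)\,d\theta.\tag{5.1}$$

**Theorem 5.1.** *Consider the model (1.1)–(1.3).*

*i) If $b_1$ is strictly monotone, then $m_t=\mu_t$ a.s. for all $t$, and $\mathcal V=0$, for every $H$.*

*ii) Let $b_1$ be constant and $b_2$ strictly monotone. If $H\ge1/4$, then $m_t=\mu_t$ a.s. for all $t$, and $\mathcal V=0$. If $H<1/4$, then $\mu_t$ has a conditional density given $\mathcal G_t$ for each $t>0$, and $\mathcal V>0$.*

*iii) Under (4.1), formula (1.5) holds as $H\uparrow1/4$.*

*Proof:* Part i) and the case $H\ge1/4$ of ii) follow from Theorem 3.1 and Lemma 2.5.

Let $H<1/4$ and $t>0$. Theorem 3.2 gives the conditional density, so $\Delta_t\ne0$ a.s. The variable $\rho_t$ is a nondegenerate Gaussian independent of $X_t$. Hence the event $\{\mu_t-\sigma_t^2<r_t\}$ has positive probability. On this event $\Xi_t>0$, and (5.1) gives $\mathcal V>0$.

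For iii), fix $t>0$. As $H\uparrow1/4$, we have $\sigma_t\to\bar\sigma_t$ and $m_t\to\mu_t$ in probability. The law of $\mu_t-\bar\sigma_t^2$ has no atoms. So both $\Xi_t$ and the $\mathcal G_t$-measurable variable $\frac12J_t''(m_t)$ converge in probability to
$$\bar\Xi_t=\tfrac12\bar\sigma_t^{-2}1_{\{\mu_t-\bar\sigma_t^2\notin[r_t,R_t]\}}.$$
They are bounded by $\sigma_t^{-2}$, so they converge in every $L^p$. By (4.2), the convergence (4.3) also holds in every $L^p$. Therefore
$$\tau^{-1}\mathbb E(\Delta_t^2\,\Xi_t)=\mathbb E\big[\tfrac12J_t''(m_t)\,\tau^{-1}\operatorname{Var}(\mu_t|\mathcal G_t)\big]+o(1)\longrightarrow\mathbb E\big[\bar\Xi_t\,v(X_t)\big].$$
The left side is bounded uniformly in $t$ by (4.2), and the limit is positive. Integrating over $t$ and inserting the definitions of $\tau$ and $v$ gives (1.5). $\square$

**Remark 5.2.** i) Formula (1.5) shows the effect of the rates spread. To leading order, information is worthless while the investor holds exactly her wealth in the stock, because a small revision of $m_t$ does not change her portfolio. Widening $[r_t,R_t]$ lowers the constant. It changes neither the threshold $1/4$ nor the exponent $1/2$.

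ii) All statements concern continuous observation of the price. At $H=1/4$, the error bound in the proof of Theorem 2.2 ii) decays only like $(\log n)^{-1/2}$ in the number $n$ of frequencies used. We make no claim about rates under discrete sampling.
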